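\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Exchange-Repairs of Weak Instances:\\ A Trichotomy for Ground Queries\\ under Unary Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exchange-repairs give meaning to target queries when a source instance has no solution. The most basic such queries are the ground queries, which are positive Boolean combinations of statements that a given source fact survives the repair. For schema mappings specified by source-to-target GAV dependencies and target egds, ground queries are first-order rewritable. This fails once the egds can merge nulls, because a single conflict may then involve arbitrarily many facts.

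We classify the data complexity of ground queries for the LAV schema mappings of the weak instance model, in which every source relation is a projection of one target relation, assuming that the target constraints are unary functional dependencies. Every such mapping falls into one of three classes, and it is decidable which. In the first, all ground queries are first-order rewritable. In the second, all are in PTIME, by an algorithm based on the graph minor theory of Robertson and Seymour; conversely, for each mapping in this class and each $k$, some ground query encodes the $k$ disjoint paths problem. In the third, some disjunction of at most six facts is coNP-complete. The polynomial-time algorithm also applies to mappings that merge entity identifiers along same-as links and impose arbitrary egds that equate data values.
\end{abstract}

\section{Introduction and Summary of Contributions}

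In data exchange, a source instance is translated into a target instance that must satisfy a schema mapping \cite{FKMP}. When the mapping contains equality-generating dependencies (egds), such a solution may not exist. Ten Cate, Halpert, and Kolaitis \cite{XR} proposed to handle this by repairing the source. A \emph{source-repair} is a maximal sub-instance that has a solution, and an answer is \emph{XR-certain} if it is certain for every source-repair.

They gave two ways to compute these answers. For source-to-target GAV dependencies and target egds, the problem reduces to ordinary consistent query answering. For weakly acyclic mappings in general, it reduces to disjunctive logic programming. They also showed that the first reduction already fails for one LAV dependency and one key, because merging nulls computes undirected reachability. This leaves open when a mapping that merges nulls really needs a solver for a coNP-hard problem.

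We study this question for queries that ask which source facts survive. Consider the mapping in Figure~\ref{fig:ex}. It stores customer data in one target relation, in which an email address determines a credit score, and so does a phone number.

\begin{figure}[h]
\centering
\fbox{$\begin{array}{l}
\mathtt{Contact}(e,p)\to\exists s\;\mathtt{Customer}(e,p,s)\\
\mathtt{Rating}(e,s)\to\exists p\;\mathtt{Customer}(e,p,s)\\[3pt]
\mathtt{Customer}:\quad \mathit{email}\to\mathit{score},\qquad \mathit{phone}\to\mathit{score}
\end{array}$}
\caption{A schema mapping with arbitrarily large minimal conflicts.}
\label{fig:ex}
\end{figure}

View the \texttt{Contact} facts as the edges of a graph. A source instance has no solution exactly when a path joins two different ratings. Now ask whether every source-repair keeps at least one of several given facts. To exclude them all, a repair must contain, for each of them, the remainder of a conflicting path. These remainders must also be consistent with one another, so paths that carry different scores may not meet.

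Thus we have a disjoint paths problem, and we will see that it can be solved in polynomial time. However, if \texttt{Contact} is given a third column \emph{card}, with $\mathit{card}\to\mathit{score}$, then the problem becomes coNP-complete. It is also coNP-complete for the four binary relations that store the dependencies
\[
\mathit{employee}\to\mathit{department}\to\mathit{division},\qquad
\mathit{employee}\to\mathit{project}\to\mathit{division}.
\]

\subsection{Summary of Contributions}

All three examples are \emph{projection mappings}: each source relation is a projection of a single target relation, which is subject to functional dependencies. Their solutions are the weak instances of classical dependency theory \cite{Hon,MUV}. Our main result, Theorem~\ref{thm:main}, classifies all projection mappings whose functional dependencies are unary. The number and arity of the relations are unrestricted, and the dependencies may be cyclic. Three decidable conditions determine whether
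\begin{itemize}
\item all ground queries are first-order rewritable;
\item all ground queries are in PTIME, and they encode the undirected $k$ disjoint paths problem for every $k$; or
\item some disjunction of at most six facts is coNP-complete.
\end{itemize}
This is a classification of mappings. We do not classify the individual queries of a mapping in the third class.

The second class lies strictly beyond the reduction to consistent query answering in \cite{XR}, yet it is tractable. Its algorithm, given in Section~\ref{sec:upper}, calls the disjoint paths algorithm of Robertson and Seymour. Any other polynomial-time algorithm for the ground queries of even one mapping in this class would itself solve the $k$ disjoint paths problem for every fixed $k$. In the same section, we show that the algorithm also covers a class of entity-resolution mappings with non-unary constraints, which contains the LAV example of \cite{XR}.

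In Section~\ref{sec:lower}, we prove the lower bounds. They show that, unless $\mathrm{P}=\mathrm{NP}$, our algorithm covers every projection mapping with unary functional dependencies whose ground queries are all tractable.

\section{Preliminaries}

\subsection{Schema Mappings and Exchange-Repairs}

We use the terminology of \cite{FKMP,XR}. An instance is a finite set of facts. Our schema mappings consist of source-to-target tuple-generating dependencies (s-t tgds) and target egds. A source instance is \emph{consistent} if it has a solution. Sub-instances of consistent instances are consistent, and the chase decides consistency in polynomial time. A \emph{source-repair} of $I$ is a maximal consistent sub-instance of $I$. A Boolean target query is \emph{XR-certain} on $I$ if it holds in every solution for every source-repair of $I$.

We assume that each source relation $R$ has a copy $R'$ in the target schema, filled by the tgd $R(\mathbf{x})\to R'(\mathbf{x})$ and mentioned in no other constraint. A \emph{ground query} is built from facts over these copies using $\wedge$ and $\vee$. We identify a source fact with its copy. A ground query is then XR-certain exactly when it is true in every source-repair. Throughout, the mapping and the query are fixed, and the input is the source instance.

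We say that a source instance $I_0$ \emph{blocks} a fact $f$ if $I_0$ is consistent and $I_0\cup\{f\}$ is not. In that case, every minimal inconsistent subset of $I_0\cup\{f\}$ contains $f$.

\begin{lemma}\label{lem:block}
Let $f_1,\dots,f_k\in I$. The query $f_1\vee\dots\vee f_k$ fails to be XR-certain on $I$ if and only if some $I_0\subseteq I$ blocks all of $f_1,\dots,f_k$.
\end{lemma}

\begin{proof}
A source-repair blocks every fact of $I$ that it omits. Conversely, a source-repair that extends $I_0$ omits every fact that $I_0$ blocks.
\end{proof}

A ground query can be put in conjunctive normal form, its clauses can be tested separately, and facts outside $I$ can be deleted from them. Thus Lemma~\ref{lem:block} covers all ground queries, and it places them in coNP.

\subsection{Path Problems}

\begin{theorem}[Robertson and Seymour \cite{RS}]\label{thm:rs}
For every fixed $h$, the following is decidable in polynomial time: given an undirected graph and disjoint nonempty vertex sets $V_1,\dots,V_p$ of total size at most $h$, are there vertex-disjoint connected subgraphs $G_1,\dots,G_p$ such that $G_i$ contains $V_i$?
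\end{theorem}

The subgraphs can also be found, by deleting edges for as long as the answer stays positive. The \emph{$k$ disjoint paths problem} is the case of $k$ sets of size two.

\begin{theorem}[Fortune, Hopcroft, and Wyllie \cite{FHW}]\label{thm:fhw}
It is NP-complete to decide, given a directed graph and distinct vertices $s_1,t_1,s_2,t_2$, whether there are vertex-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.
\end{theorem}

We also use a variant of the \emph{forbidden pairs problem} of \cite{GMO}. The input is an undirected graph $G$, distinct vertices $s$ and $t$, and $n\geq1$ disjoint pairs of other vertices. The question is whether one can select a vertex from each pair so that some path from $s$ to $t$ avoids all selected vertices.

\begin{lemma}\label{lem:pairs}
The forbidden pairs problem is NP-hard.
\end{lemma}

\begin{proof}
Given a CNF formula with $m$ clauses, take vertices $s=v_0,v_1,\dots,v_m=t$. For every occurrence $o$ of a literal in clause $i$, add a new path from $v_{i-1}$ to $v_i$. This path has one dummy vertex and a vertex $(o,o')$ for each occurrence $o'$ of the complementary literal. Pair $(o,o')$ with $(o',o)$. A path from $s$ to $t$ picks one occurrence in each clause. It misses a vertex of every pair exactly when no two of the picked occurrences are complementary.
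\end{proof}

\section{Framework and Related Work}

\subsection{Projection Mappings}

\begin{definition}
Let $U$ be a finite set of attributes, and let every source relation have a nonempty subset of $U$ as its attributes. A \emph{unary projection mapping} has, besides the copies, one target relation $W$ with attributes $U$. For each source relation $R$, it has the LAV tgd $R(\mathbf{x})\to\exists\mathbf{z}\,W(\mathbf{x},\mathbf{z})$, where $\mathbf{x}$ fills the columns of $R$ and all variables are distinct. Its target constraints are functional dependencies $A\to B$ on $W$, with $A,B\in U$.
\end{definition}

\begin{remark}
For facts of the source instance, the copies are only a convenience. By maximality, a fact $R(\mathbf{a})\in I$ belongs to a source-repair if and only if the query $\exists\mathbf{z}\,W(\mathbf{a},\mathbf{z})$ is certain for that repair.
\end{remark}

Fix a unary projection mapping $\M$. We write $A\le B$ if its dependencies imply $A\to B$. We write $A\equiv B$ if $A\le B\le A$, and $A<B$ if $A\le B$ and $A\not\equiv B$. For a source relation $R$, let $R_C$ be the set of attributes $A$ of $R$ with $A\le C$. A relation is \emph{free} if its attributes are pairwise incomparable, and \emph{constrained} otherwise. We apply the same words to its facts.

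A \emph{hub} is a pair $(A,a)$ of an attribute and a constant. It is an \emph{$E$-hub} if $A\le E$. A fact \emph{carries} $(A,a)$ if it has attribute $A$ with value $a$. An \emph{$E$-chain} is a sequence of facts in which consecutive facts carry a common $E$-hub. We say that it goes from (or to) a hub if its first (or last) fact carries that hub. An \emph{$E$-conflict} is an $E$-chain whose two ends have attribute $E$, with different values. It is \emph{minimal} if its facts are distinct and form a minimal inconsistent instance.

\begin{lemma}\label{lem:conf}
A source instance is consistent if and only if it contains no $E$-conflict for any $E$. Moreover, in a minimal $E$-conflict,
\begin{enumerate}
\item non-consecutive facts carry no common $E$-hub;
\item no interior fact has attribute $E$;
\item each end has, besides $E$, another attribute $\le E$, and so it is constrained.
\end{enumerate}
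\end{lemma}

\begin{proof}
In a solution, the rows of $W$ that extend the facts of an $E$-chain agree on $E$. Hence a conflict rules out solutions.

Suppose that there is no conflict. For each $E$, group the facts into classes connected by $E$-chains. Give each class the $E$-value of its facts that have $E$, or a fresh null if there are none. This defines a row of $W$ for every fact. Two rows agree on $A$ only if their facts are in the same class for $A$. They are then in the same class for every $B\ge A$, so the dependencies hold.

If statement 1 or 2 failed, then a proper subset of the facts would form an $E$-conflict. For statement 3, note that the hub shared by an end and its neighbor cannot have attribute $E$.
\end{proof}

In particular, every minimal inconsistent instance is the set of facts of a minimal $E$-conflict for some $E$.

\subsection{The Trichotomy}

The next definition describes, in terms of the schema alone, the shapes that minimal conflicts can take.

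\begin{definition}
A \emph{$C$-walk} is a sequence $A_0,R_1,A_1,\dots,R_n,A_n$ in which all $A_i\le C$, and $A_{i-1}$ and $A_i$ are distinct attributes of the source relation $R_i$.
\begin{enumerate}
\item An attribute $A$ is \emph{anchored at $C$} if there is a $C$-walk from $A$ to $C$. A $C$-walk is \emph{anchored} if one, and hence each, of its $A_i$ is anchored at $C$.
\item A $C$-walk is \emph{taut} if there are no $j\ge i+2$ and $E\le C$ such that $R_i$ and $R_j$ both have attribute $E$ and $A_i,\dots,A_{j-1}\le E$.
\item A \emph{$C$-link} is a free relation $R$ such that $R_C$ has at least two attributes and these are anchored at $C$. A \emph{link} is a relation that is a $C$-link for some $C$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:taut}
The relations of the interior facts of a minimal $C$-conflict, together with the attributes of the hubs that join them to their neighbors, form a taut anchored $C$-walk. In particular, the relation of every free fact in the conflict is a $C$-link.
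\end{lemma}

\begin{proof}
By Lemma~\ref{lem:conf}(1), an interior fact meets its two neighbors in different hubs, and these have different attributes. So we obtain a $C$-walk, and the ends of the conflict show that it is anchored.

If the walk were not taut, then two non-consecutive interior facts would have an attribute $E\le C$ and be joined by an $E$-chain of interior facts. The interior is consistent, so they would agree on $E$. This contradicts Lemma~\ref{lem:conf}(1).
\end{proof}

The classification is governed by the following conditions on $\M$.
\begin{description}
\item[(L1)] For every $C$, the number of occurrences of constrained relations in taut anchored $C$-walks is bounded.
\item[(L2)] For every $C$-link $R$, the set $R_C$ has exactly two attributes.
\item[(L3)] If $R$ is both a $C$-link and a $C'$-link, and $Q$ is a $C$-link with $Q_C\cap R_C\neq\emptyset$, then every attribute in $Q_C$ is $\le C'$. Here $Q=R$ is allowed.
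\end{description}

\begin{theorem}\label{thm:main}
Let $\M$ be a unary projection mapping, and consider the problem of deciding whether a fixed ground query is XR-certain on a given source instance.
\begin{enumerate}
\item If \textup{(L1)} holds and there is no link, then the problem is first-order definable for every ground query.
\item If \textup{(L1)}, \textup{(L2)}, and \textup{(L3)} hold and there is a link, then the problem is in PTIME for every ground query. For some single fact, it is not first-order definable. For every $k$, the undirected $k$ disjoint paths problem reduces to its complement for some ground query.
\item If one of the three conditions fails, then the problem is coNP-complete for some disjunction of at most six facts.
\end{enumerate}
Exactly one of these cases applies to $\M$, and it is decidable which.
\end{theorem}

In Figure~\ref{fig:ex}, the relation \texttt{Contact} is a \emph{score}-link, and \texttt{Rating} occurs at most twice in a taut walk. So this mapping is in the second class. Adding the column \emph{card} violates (L2). The employee example violates (L1): the walk that repeats \emph{department}, \emph{employee}, \emph{project}, \emph{employee} is a taut anchored \emph{division}-walk. Finally, (L3) is violated by the relations $AB$, $AX$, $AC$, $AC'$ when each of $A,B,X$ determines $C$ and each of $A,B$ determines $C'$.

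\subsection{Related Work}

Consistent query answering was introduced by Arenas, Bertossi, and Chomicki \cite{ABC}. Chomicki and Marcinkowski \cite{CM} showed that ground queries are tractable under denial constraints, by choosing one conflict for each fact to be excluded. Lemma~\ref{lem:block} and the first case of Theorem~\ref{thm:main} use their idea. Together with \cite[Theorem 4.1]{XR}, that idea gives first-order rewritings of ground queries for all mappings specified by GAV s-t tgds and target egds. It relies on conflicts having bounded size.

Without such a bound, hardness is known for particular constraints. Examples include full tgds with denial constraints \cite{SC}, lightweight description logics \cite{Ros}, and exchange-repairs with target tgds \cite{XR2}. The related problem of deciding whether a fact occurs in a minimal support is studied in \cite{PS,BFL}. Classifications for primary keys, such as that of Koutris and Wijsen \cite{KW}, concern a different source of difficulty. There, conflicts have size two and the complexity comes from joins in the query. We know of no earlier use of graph minor theory to identify a tractable class in consistent query answering.

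Weak instances are due to Honeyman \cite{Hon}, and the first statement of Lemma~\ref{lem:conf} is his chase test specialized to unary dependencies. It has long been known that schemes like the one in Figure~\ref{fig:ex} require arbitrarily long chases; see \cite{MUV} on boundedness. Laurent and Spyratos \cite{LS} study inconsistent tables with nulls and functional dependencies under a different semantics, based on a modified chase.

\section{Tractability via Graph Minors}\label{sec:upper}

We first isolate the two properties that the algorithm needs.

\begin{definition}
Suppose that the source relations of a schema mapping are divided into \emph{data relations} and \emph{edge relations}. Each edge fact is assigned an undirected edge and one of finitely many \emph{types}. Each data fact is assigned a set of vertices of bounded size. These assignments are computable in polynomial time.

The \emph{profile} of a set $L$ of edge facts on a vertex set $V$ records, for each type, which members of $V$ are connected by edges of that type in $L$. The mapping is \emph{graphical} if it admits such assignments with the following properties.
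\begin{description}
\item[(G1)] There is a $b$ such that every minimal inconsistent instance has at most $b$ data facts.
\item[(G2)] If $F$ is a set of data facts, and the sets $L,L'$ of edge facts have the same profile on the vertices of $F$, then $F\cup L$ is consistent if and only if $F\cup L'$ is.
\end{description}
\end{definition}

\begin{theorem}\label{thm:alg}
For a graphical schema mapping, every ground query can be answered under the XR-certain semantics in polynomial time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:block}, we must decide whether some $I_0\subseteq I$ blocks given facts $f_1,\dots,f_k$, where $k$ is fixed.

Suppose that $I_0$ does. Choose a minimal inconsistent $\Gamma_i\subseteq I_0\cup\{f_i\}$ for each $i$. The union of the sets $\Gamma_i\setminus\{f_i\}$ still blocks all $f_i$. By (G1), it has the form $F\cup L$, where $F$ is a set of at most $kb$ data facts and $L$ is a set of edge facts.

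Let $V$ be the set of vertices of the facts in $F\cup\{f_1,\dots,f_k\}$. Its size is bounded. If $L'$ has the same profile on $V$ as $L$, then $F\cup L'$ also blocks all $f_i$. Indeed, it is consistent by (G2). If $f_i$ is a data fact, apply (G2) to $F\cup\{f_i\}$. If $f_i$ is an edge fact, apply (G2) to $L\cup\{f_i\}$ and $L'\cup\{f_i\}$. These have the same profile on $V$, because both ends of $f_i$ are in $V$.

The algorithm enumerates the polynomially many sets $F$, and for each of them the boundedly many ways to choose a partition of $V$ for every type. A partition is realized by a set of edges of its type exactly when its classes are contained in disjoint connected subgraphs of the graph of that type. By Theorem~\ref{thm:rs}, we can therefore find a set $L'\subseteq I$ with the chosen profile, if there is one. We then use the chase to test whether $F\cup L'$ blocks all $f_i$.
\end{proof}

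\begin{proposition}\label{prop:graphical}
A unary projection mapping that satisfies \textup{(L1)}, \textup{(L2)}, and \textup{(L3)} is graphical.
\end{proposition}

\begin{proof}
For a link $R$, let $\Lambda(R)$ be the set of all $C$ such that $R$ is a $C$-link. By (L2), and by (L3) with $Q=R$, the set $R_C$ is the same pair of attributes for all $C\in\Lambda(R)$. We take the links as the edge relations. An $R$-fact is an edge of type $\Lambda(R)$ between the two hubs that it carries on this pair. The vertices of a data fact are the hubs that it carries.

Suppose that $R$ and $Q$ are $C$-links with $R_C\cap Q_C\ne\emptyset$, and let $C'\in\Lambda(R)$. By (L3), we have $Q_C\subseteq Q_{C'}$. Moreover, $Q_{C'}$ meets $R_{C'}=R_C$, whose members are anchored at $C'$. So $Q$ is a $C'$-link. By symmetry, $\Lambda(Q)=\Lambda(R)$.

By Lemma~\ref{lem:taut}, the data facts of a minimal conflict are constrained, and (L1) bounds their number. This proves (G1).

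For (G2), suppose that $F\cup L$ contains a minimal $C$-conflict. Its ends are constrained, so they are in $F$. Its edge facts are free, so their relations are $C$-links. By the preceding argument, each maximal run of edge facts is a path of a single type $\Lambda$, with $C\in\Lambda$, between two vertices of $F$. The set $L'$ has a path of type $\Lambda$ between the same vertices, and that path is a $C$-chain. Replacing each run gives a $C$-conflict in $F\cup L'$. The converse is symmetric.
\end{proof}

Theorem~\ref{thm:alg} is not limited to projection mappings. In a \emph{same-as mapping}, a target relation $\mathrm{Id}(x,u)$, with key $x$, assigns an entity identifier to each source value. Each source relation $R$ has, besides its copy tgd, exactly one tgd, of one of the forms
\begin{align*}
R(x_1,\dots,x_n)&\to\exists u\;\mathrm{Id}(x_i,u)\wedge\mathrm{Id}(x_j,u),\\
R(x_1,\dots,x_n)&\to\exists u_1\dots u_n\;\mathrm{Id}(x_1,u_1)\wedge\dots\wedge\mathrm{Id}(x_n,u_n)\wedge R^*(\mathbf{x},\mathbf{u}).
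\end{align*}
The target constraints are the key of $\mathrm{Id}$ and finitely many egds over the relations $R^*$. These egds are arbitrary, except that each of the two equated variables must occur in an $\mathbf{x}$-position. For instance, they can say that a pair of entities determines a price. The mapping of \cite[Theorem 4.2]{XR} consists of the key and one tgd of the first form.

\begin{theorem}
For a same-as mapping, every ground query can be answered under the XR-certain semantics in polynomial time.
\end{theorem}

\begin{proof}
A fact whose tgd has the first form is an edge between its values in positions $i$ and $j$, and there is one type. The other facts are data facts, and their vertices are their values.

Chasing with the tgds and the key gives one null for each connected component of the edges. The other egds can equate only constants, so the source instance is consistent exactly when they hold in this result. The facts over the relations $R^*$ are determined, up to renaming of nulls, by the data facts and the profile. This gives (G2). A violated egd uses at most as many data facts as it has atoms, and it remains violated when the other data facts are removed. This gives (G1). Now apply Theorem~\ref{thm:alg}.
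\end{proof}

\section{From Path Problems to Exchange-Repairs}\label{sec:lower}

In this section, we prove the lower bounds of Theorem~\ref{thm:main}. Each reduction builds an instance in which certain facts can be blocked only by long chains. Since the mapping is arbitrary, our facts may have many other attributes, and we must ensure that these cause no unintended conflicts. We deal with this first.

\subsection{Anchors and Terminals}\label{sec:anchors}

A \emph{diagram} consists of nodes, labeled by source relations, and joints, labeled by attributes. A joint labeled $A$ is attached to some nodes whose relations have attribute $A$, and no node has two joints with the same label. Every walk is a diagram, with nodes $R_i$ and joints $A_i$. The \emph{$E$-region} of a node is the set of nodes reachable from it through joints with labels $\le E$.

We turn nodes into facts by assigning values. An attribute $E$ is filled \emph{generically} if two nodes that have $E$ receive the same value exactly when they are in the same $E$-region. For $A\le E$, every $A$-region is contained in an $E$-region. This gives the following observation.
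\begin{description}
\item[$(*)$] If all attributes $\le E$ are filled generically, then $E$-chains stay inside $E$-regions, and there is no $E$-conflict.
\end{description}

Let $H$ be the set of joint labels of an anchored $C_0$-walk with at least one node. Call an attribute \emph{high} if it is $\ge$ every member of $H$, and \emph{low} otherwise. In all our applications, the members of $H$ are low. Among the high attributes $C\le C_0$ at which the members of $H$ are anchored, choose a minimal one; note that $C_0$ is a candidate.

Fix $M\in H$ and a shortest $C$-walk from $M$ to an attribute $\equiv C$. Replacing $C$ by that attribute, we may assume that the walk ends in $C$. We call this walk the \emph{anchor} and its last node the \emph{tip}. Our choices ensure the following.
\begin{description}
\item[(A1)] No node of the anchor other than the tip has an attribute $\equiv C$.
\item[(A2)] If $E$ is high and $E<C$, then no member of $H$ is anchored at $E$.
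\end{description}

Let $Z$ be an upward-closed set of attributes that contains no attribute $\le C$ and contains every high attribute $\not\le C$. The \emph{standard filling} of a diagram that contains copies of the anchor is as follows.
\begin{itemize}
\item All attributes in $Z$ get one fixed constant $\star$.
\item Each tip has a constant as its \emph{label}, and its attributes $\equiv C$ get that constant. In our diagrams, no other node will have such an attribute.
\item All other attributes are filled generically.
\end{itemize}
If $E\notin Z$ and $E\not\equiv C$, then $(*)$ applies to $E$. This is because $Z$ is upward closed and contains all attributes $>C$.

A relation, or a fact over it, is \emph{inert} if its attributes outside $Z$ are pairwise incomparable. By Lemma~\ref{lem:conf}(3), an inert fact is not an end of a minimal $E$-conflict with $E\notin Z$. When we assemble an instance from parts, we call a value \emph{private} if it occurs in only one part.

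\begin{lemma}\label{lem:term}
Suppose that the relations of the walk that defines $H$ are inert. For every hub $h$ with attribute in $H$ and every label $\ell$, there is a set $T$ of facts, called a \emph{terminal} with \emph{port} $h$, that has the following properties.
\begin{enumerate}
\item $T$ contains a $C$-chain from $h$ to a tip labeled $\ell$, and no other fact of $T$ has an attribute $\equiv C$.
\item The attributes in $Z$ have value $\star$. Apart from these values, the label, and the port, all values in $T$ are private.
\item In any instance that has $T$ as a part, if $E\notin Z$ and an end of a minimal $E$-conflict lies in $T$, then $E\equiv C$ and that end is the tip.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=(A,a)$. By moving back and forth along the given walk, form a walk from $A$ to $M$ in which every member of $H$ occurs as a joint. Append the anchor and take the standard filling. The first node is inert, so it is alone in its $A$-region. We give it the $A$-value $a$, and we choose all other generic values to be private.

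An inert relation with two attributes in $H$ has no attribute $\equiv C$. Together with (A1), this gives properties 1 and 2. By $(*)$, the set $T$ is consistent.

For property 3, suppose that $E\notin Z$ and $E\not\equiv C$. The conflict must leave $T$, and the only $E$-hub through which it can do so is $h$. Thus $A\le E$, and by $(*)$ the end in question lies in the $E$-region of the first node. This end is not inert, so it belongs to the anchor. Hence all joints that precede it have labels $\le E$. It follows that $E$ is high and that $A$ is anchored at $E$. Since $E\notin Z$, we have $E<C$, contrary to (A2). So $E\equiv C$, and the end is the tip by property 1.
\end{proof}

All tips have the same relation. By Lemma~\ref{lem:conf}(2), a minimal conflict for an attribute $\equiv C$ that ends in a tip therefore has no tip in its interior.

For the next lemma, keep the hypothesis of Lemma~\ref{lem:term} and let $Z=\{E: E\not\le C\}$. Let $N$ be a set of facts over the relations of the walk, with value $\star$ on $Z$. Let $s_1,t_1,\dots,s_k,t_k$ be distinct hubs with attributes in $H$. A set $L\subseteq N$ is a \emph{linkage} if it contains a $C$-chain from $s_i$ to $t_i$ for each $i$, and none from $t_i$ to $t_j$ for $i\ne j$.

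We extend $N$ to an instance $I_N$. At each port $t_i$, we add a terminal labeled $i$, whose tip we call a \emph{supply}. At each port $s_i$, we add a terminal labeled $j$ for each $j\in\{1,\dots,\max(k,2)\}\setminus\{i\}$. We call the tips of these terminals \emph{demands}.

\begin{lemma}\label{lem:link}
If $I_0\subseteq I_N$ blocks all demands, then $I_0\cap N$ is a linkage. Conversely, if $L$ is a linkage, then $L$, together with all facts of the terminals except the demands, blocks all demands.
\end{lemma}

\begin{proof}
There is no $E$-conflict with $E\in Z$, and the facts of $N$ are inert. By Lemma~\ref{lem:term}, every minimal conflict is therefore a $C$-chain between two tips with different labels. It has no interior tip, so it enters and leaves terminals only through their ports. By Lemma~\ref{lem:conf}(1), it visits no third terminal. Thus it runs from one tip to its port, then through $N$ to the other port (if that is different), and then to the other tip. The second statement follows.

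Now let $I_0$ block all demands. Then $I_0$ contains no demand. For each demand at $s_i$, with label $j$, it contains a chain from $s_i$ to a supply whose label is not $j$. Since $I_0$ is consistent, this is the same supply for all $j$. So it is the supply labeled $i$. Hence $I_0$ contains a chain in $N$ from $s_i$ to $t_i$, and a chain from $t_i$ to the supply labeled $i$. By consistency, it contains no chain between different hubs $t_i$ and $t_j$.
\end{proof}

Here and in all reductions below, the facts to be blocked do not depend on the input, up to renaming of constants. Their disjunction is thus a fixed ground query, to which Lemma~\ref{lem:block} applies.

Given a relation $R$ with attributes $A$ and $B$, and an undirected graph $G$, let $N_{R,A,B}(G)$ have one $R$-fact for each edge $e$ and each end $v$ of $e$. This fact carries $(A,v)$ and $(B,e)$, has value $\star$ on $Z$, and has private values elsewhere.

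\begin{proposition}\label{prop:paths}
If $\M$ has a link, then for every $k$ the undirected $k$ disjoint paths problem reduces to the complement of XR-certain answering for some ground query. For some single fact, XR-certain answering is not first-order definable.
\end{proposition}

\begin{proof}
Let $R$ be a $C_0$-link, and use the walk $A,R,B$ for distinct $A,B\in R_{C_0}$. Let $N=N_{R,A,B}(G)$, with the $A$-hubs of the given vertices as $s_i$ and $t_i$. Then $N$ contains a linkage exactly when $G$ contains the required disjoint paths, and Lemma~\ref{lem:link} applies.

For $k=1$ there is a single demand. The construction is then a first-order reduction from undirected reachability, which is not first-order definable.
\end{proof}

\subsection{Links with Three Attributes}

A fact with three $C$-hubs connects all three, even when a chain needs only two of them. We use this to make two chains confine each other.

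\begin{proposition}\label{prop:L2}
If \textup{(L2)} fails, then XR-certain answering is coNP-hard for a disjunction of six facts.
\end{proposition}

\begin{proof}
Let $R$ be a $C_0$-link with distinct $A,B,X\in R_{C_0}$, and use the walk $A,R,B,R,X$. We write an $R$-fact as the triple of its values on $A,B,X$. Its other values are $\star$ on $Z$ and private elsewhere.

Take an instance of the forbidden pairs problem. The set $N$ contains the fact $(v,v,e)$ for each edge $e$ of $G$ and each end $v$ of $e$. Let $p_0,\dots,p_n$ be new constants. For the $m$-th pair $\{u,v\}$, take four new constants $y,y',z,z'$ and add the facts
\[
\begin{array}{llll}
(u,p_{m-1},y), & (u,p_m,z), & (v,p_{m-1},y'), & (v,p_m,z'),\\
(p_{m-1},u,y'), & (p_m,u,z'), & (p_{m-1},v,y), & (p_m,v,z).
\end{array}
\]
We ask for a linkage from $(B,p_0)$ to $(B,p_n)$, from $(A,p_0)$ to $(A,p_n)$, and from $(A,s)$ to $(A,t)$. By Lemma~\ref{lem:link}, it suffices to show that one exists exactly when the given instance is positive.

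Given a selection and a path that avoids it, take the facts along the path. Add, for each pair, the four displayed facts that contain the selected vertex. The result is a linkage.

Conversely, let $P_1,P_2,P_3$ be shortest chains for the three connections in a linkage. Facts from different chains carry no common $C$-hub. We show by induction on $m$ that $P_1$ and $P_2$ pass from $p_{m-1}$ to $p_m$ through the four displayed facts that contain one vertex of the $m$-th pair.

Suppose that they have arrived at $(B,p_{m-1})$ and $(A,p_{m-1})$. If $m>1$, then neither can turn back into the previous pair, because the unused fact at its current hub shares that pair's $z$ or $z'$ with the other chain. By symmetry, assume that $P_1$ continues with $(u,p_{m-1},y)$. Then $P_2$ must avoid $y$, so it continues with $(p_{m-1},u,y')$.

The other fact containing $y$ carries $(A,p_{m-1})$, so $P_1$ cannot use it. Likewise, $P_2$ cannot use the other fact containing $y'$. Thus $P_1$ proceeds through $(A,u)$ and $P_2$ through $(B,u)$. A fact $(u,u,e)$ carries both of these hubs, so neither chain can use it. Their next facts are therefore $(u,p_m,z)$ and $(p_m,u,z')$. The other facts containing $z$ and $z'$ carry $(A,p_m)$ and $(B,p_m)$, respectively, and are excluded in the same way. So the chains arrive at $(B,p_m)$ and $(A,p_m)$, which completes the induction.

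Select the vertices used by $P_1$ and $P_2$. Every displayed fact carries a hub of one of these chains, and so does every fact $(v,v,e)$ with $v$ selected. Hence $P_3$ traces a path in $G$ that avoids the selected vertices.
\end{proof}

\subsection{Links Shared by Two Attributes}

When (L3) fails, some facts transmit the value of one attribute but not of another. A chain for the second attribute can then be confined to a part of the instance where it selects vertices.

\begin{proposition}\label{prop:L3}
If \textup{(L2)} holds and \textup{(L3)} fails, then XR-certain answering is coNP-hard for a disjunction of at most four facts.
\end{proposition}

\begin{proof}
Let $R,Q,C_0,C_0'$ witness the failure of (L3). There are two situations.
\begin{description}
\item[(I)] $R_{C_0}=R_{C_0'}$. Write this set as $\{A,B\}$, in such a way that $Q_{C_0}=\{A,X\}$ with $X\not\le C_0'$. Put $Y=A$ and $H=\{A,B,X\}$.
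\item[(II)] $R_{C_0}\ne R_{C_0'}$. Take $Q=R$. Write $R_{C_0}=\{X,Y\}$ with $X\not\le C_0'$, and $R_{C_0'}=\{A,B\}$ with $B\not\le C_0$. Then $Y=A$ or $Y\not\le C_0'$. Put $H=\{X,Y\}$.
\end{description}

We apply Section~\ref{sec:anchors} twice. From $H$ and $C_0$ we get an attribute $C$ and \emph{blue} terminals. From $\{A,B\}$ and $C_0'$ we get an attribute $C'$ and \emph{red} terminals. Note that $X\le C$ and $X\not\le C'$.

For blue terminals we use $Z=\{E: E\not\le C \text{ and } E\not\le C'\}$. This is allowed because no attribute $\ge X$ is $\le C'$. For red terminals we use $Z'=\{E:E\not\le C'\}$. The constant $\star$ is the same for both.

\medskip\noindent\emph{The instance.}
Take an instance of the forbidden pairs problem. The source instance has the following parts, in all of which the attributes in $Z$ have value $\star$.
\begin{itemize}
\item The \emph{graph facts} are those of $N_{Q,Y,X}(G)$.
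\item For each vertex $v$ of the $m$-th pair, there are two \emph{selection facts} over $R$. Both carry $(A,v)$ and $(Y,v)$. One carries $(B,p_{m-1})$ and the other carries $(B,p_m)$. In situation (II), both also carry $(X,\star)$.
\item There are red terminals at $(B,p_0)$ and $(B,p_n)$, with two new labels. The tip of the first is a demand.
\item There is a blue terminal labeled $\star$ at $(Y,s)$, whose tip is a demand. There is a blue terminal labeled $1$ at $(Y,t)$, whose tip we call $g$.
\item The \emph{pinned} hubs are $(B,p_0)$ and $(B,p_n)$ in situation (I), and $(X,\star)$ in situation (II). At each of them there are two blue terminals, labeled $\star$ and $1$. The tip labeled $1$ is a demand.
\end{itemize}
There are at most four demands.

\medskip\noindent\emph{Its conflicts.}
Consider a minimal $E$-conflict. Then $E\notin Z$. Since $R$ and $Q$ are free, both ends lie in terminals.

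If $E\le C'$, then $E\not\equiv C$, so by Lemma~\ref{lem:term} the ends are the two red tips. We call such a conflict \emph{red}. It contains no fact of a blue terminal, because a blue terminal shares at most one $C'$-hub with the rest of the instance.

If $E\not\le C'$, then all $E$-values in red terminals are $\star$, so some end lies in a blue terminal. By Lemma~\ref{lem:term}, we have $E\equiv C$ and that end is a blue tip. We call such a conflict \emph{blue}. The only values of $E$ are $1$ and $\star$. Hence one end of a blue conflict is a tip labeled $1$. No blue tip lies in its interior.

\medskip\noindent\emph{From a path to a blocking set.}
Given a selection and a path that avoids it, let $I_0$ consist of the selection facts of the selected vertices, the graph facts along the path, and all facts of the terminals except the demands. Adding any demand creates a conflict.

The set $I_0$ has no red conflict, since it lacks one red tip. Its only tip labeled $1$ is $g$. The $C$-chains from $g$ reach only the facts of the path and of the terminals at $(Y,s)$ and $(Y,t)$. Among these, only $g$ has an attribute $\equiv C$. So $I_0$ has no blue conflict either, and it blocks all demands.

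\medskip\noindent\emph{From a blocking set to a path.}
Let $I_0$ block all demands. Let $K$ be the set of facts joined to $g$ by a $C$-chain in $I_0$; it is empty if $g\notin I_0$. By consistency, $K$ contains no blue tip labeled $\star$.

The demand at a pinned hub $h$ is an end of a blue conflict. This conflict leaves the terminal through $h$, since the hubs of the label $1$ are carried only by tips labeled $1$. So $I_0$ has a $C$-chain from $h$ to a fact with value $\star$ on an attribute $\equiv C$ that $g$ also has. Therefore no fact of $K$ carries a pinned hub.

A fact outside the red terminals can share a $C$-hub with them only if it carries a pinned hub or is a blue tip labeled $\star$. It follows that no fact of $K$ belongs to a red terminal or shares a $C$-hub with one.

A blue conflict responsible for blocking the red demand would lead from $g$ through $K$ to that demand, which we have just excluded. So the red demand is blocked by a red conflict. A graph fact carries at most one $C'$-hub that is not private, and so it does not occur in this conflict. Hence the conflict passes through all of $p_0,\dots,p_n$, using both selection facts of one vertex from each pair. Select these vertices.

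In situation (I), these selection facts form a $C$-chain from the pinned hub $(B,p_0)$, and every selection fact carries one of the hubs $(B,p_m)$ on this chain. In situation (II), every selection fact carries the pinned hub $(X,\star)$. In both situations, $K$ contains no selection fact, and no fact of $K$ carries $(Y,v)$ for a selected $v$.

Finally, the demand at $(Y,s)$ is an end of a blue conflict whose other facts are in $K$. No fact of $K$ carries a hub of the label $\star$, so this conflict passes through the ports $(Y,s)$ and $(Y,t)$. Between them it uses only graph facts. It therefore traces a path in $G$ that avoids the selected vertices.
\end{proof}

\subsection{Recurring Constrained Relations}

When (L1) fails, the facts along a chain can conflict directly with other facts. In the main case, this lets us give the edges a direction.

\begin{proposition}\label{prop:L1}
If \textup{(L1)} fails, then XR-certain answering is coNP-hard for a disjunction of two facts.
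\end{proposition}

\begin{proof}
Read a walk as a word whose letters are the triples $(A_{i-1},R_i,A_i)$. Call a letter \emph{marked} if its relation is constrained.

A word with at most $\sigma$ distinct letters and at least $4^\sigma$ marked positions has a factor $w_1w_2w_3w_4$ whose four blocks contain the same set of letters, including a marked one. To see this, cut the word into four blocks with at least $4^{\sigma-1}$ marked positions each. If some block misses a letter of the word, apply induction to that block.

Since (L1) fails, some taut anchored $C_0$-walk has this form $w_1w_2w_3w_4$. Let $H$ be its set of joint labels. No relation of the walk has a high attribute $E\le C_0$. Otherwise, the occurrences of that relation in $w_1$ and $w_3$ would violate tautness. In particular, the members of $H$ are low. We distinguish two cases.

\medskip\noindent\textbf{Case 1:} \emph{some relation of the walk has distinct attributes $A\le D$ with $D$ low.}

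Let $M$ be the first joint label of $w_1$. Choose $C$ and the anchor as in Section~\ref{sec:anchors}, and let $Z$ be the set of high attributes $\not\le C$. The first letter of $w_1$ also occurs in $w_4$. Cutting the walk just before that occurrence gives a taut walk from $M$ to $M$, which we call the \emph{wire}.

Choose a node in $w_2$ whose relation has $A$ and $D$, and call it the \emph{pivot}. If $A\le C$, then by tautness at most one other node in the $A$-region of the pivot has attribute $A$, and that node is adjacent to the pivot. Reversing the wire if necessary, we may assume that it is the predecessor.

Take an instance of the problem in Theorem~\ref{thm:fhw}. We may assume that there are no loops and that no arc leaves $t_1$ or $t_2$. Form a diagram with a joint labeled $M$ for each vertex, and a copy of the wire from $v$ to $w$ for each arc $(v,w)$. Attach copies of the anchor at $s_1,t_1,s_2,t_2$, with labels $2,1,1,2$, respectively. The tips at $s_1$ and $s_2$ are the demands.

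Take the standard filling. Then, for each vertex $v$, \emph{merge} the $A$-values of the pivots of all wires leaving $v$, by renaming these values to one constant wherever they occur.

Give every node other than a pivot a \emph{home}. In a wire from $v$ to $w$, the nodes before the pivot have home $v$ and those after it have home $w$. The nodes of an anchor attached at $v$ have home $v$. We make four observations.
\begin{enumerate}
\item[(a)] \emph{For low $E$, the $E$-region of a pivot lies inside its wire. An $E$-region that meets two wires or anchors consists of nodes with the same home.} If $M\not\le E$, then no $E$-region crosses a vertex. If $M\le E$, then the blocks $w_1$ and $w_3$ provide a joint with label $\not\le E$ on each side of the pivot.

\item[(b)] \emph{For high $E<C$, the $E$-region of a node that has $E$ lies inside one anchor.} No wire node has $E$. If the region of an anchor node with $E$ crossed the vertex, then $M$ would be anchored at $E$, contrary to (A2).

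\item[(c)] \emph{A consistent set contains the pivot of at most one wire leaving each vertex.} Two such pivots agree on $A$ after merging. They differ on $D$ by (a).

\item[(d)] \emph{Suppose that two facts share a $C$-hub that does not come from a label. If neither is a pivot, then they have the same home. If exactly one is a pivot, then the home of the other is an end of the pivot's arc. If both are pivots, then their wires leave the same vertex.} Within one wire, only consecutive facts share a $C$-hub, by tautness. Between different wires or anchors, use (a) and (b). A merged $C$-hub is carried only by pivots of wires leaving one vertex and by their predecessors.
\end{enumerate}

Suppose that the two disjoint paths exist. Let $I_0$ consist of the facts of their wires and of all anchors, except the demands. On $I_0$, merging is an injective renaming. So by $(*)$, the only possible conflict is a $C$-chain between the tips at $t_1$ and $t_2$, and (d) excludes it. Adding either demand creates a conflict along its path. Thus $I_0$ blocks both demands.

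Conversely, let $I_0$ block both demands, and consider a minimal $E$-conflict responsible for blocking the demand at $s_i$. Clearly $E\notin Z$. If $E$ is low, then by (a) the $E$-region of the demand contains no pivot. So none of its facts carries a merged $E$-hub, and $(*)$ excludes the conflict. If $E$ is high and $E<C$, then (b) and $(*)$ exclude it.

Hence $E\equiv C$. The conflict joins the demand to a tip in $I_0$ with the other label, which is the tip at $t_i$, and it has no interior tip.

Call an arc \emph{active} if its pivot is in $I_0$. By (c) and (d), the vertices $s_i$ and $t_i$ are connected by active arcs, if we ignore directions. By (c), at most one active arc leaves each vertex. In such a graph, if a connected component contains a vertex with no outgoing arc, then it contains only one, and every vertex of the component has a directed path to it. So $t_1$ and $t_2$ lie in different components, and we obtain vertex-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

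\medskip\noindent\textbf{Case 2:} \emph{whenever a relation of the walk has two distinct comparable attributes, the upper one is high.}

Let $(A,R,B)$ be a marked letter. Then $R$ has a high attribute $D$, so $A\le D$ and $D\not\le C_0$. The attributes in $R_{C_0}$ are low, and so they are pairwise incomparable. Apply Section~\ref{sec:anchors} anew to the walk $A,R,B$, obtaining $C\le C_0$, and let $Z=\{E:E\not\le C\}$. Then $R$ is inert and $D\in Z$.

Take an instance of the forbidden pairs problem. Let $G'$ be the graph that joins new vertices $p_{m-1}$ and $p_m$ to both vertices of the $m$-th pair, for each $m$. Build two instances by Lemma~\ref{lem:link} with $k=1$. The first comes from $N_{R,A,B}(G)$ and asks for a chain from $(A,s)$ to $(A,t)$. The second comes from $N_{R,A,B}(G')$ and asks for a chain from $(A,p_0)$ to $(A,p_n)$.

Rename constants so that the two instances share only the hubs $(A,v)$ of paired vertices. In particular, they use different constants for $\star$. We take their union, which has two demands.

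Facts from different instances that carry the same hub $(A,v)$ disagree on $D$, and so they conflict. Hence a sub-instance of the union is consistent exactly when its two parts are consistent and have no hub in common. The demands carry none of the shared hubs. So a set blocks both demands exactly when its two parts have no hub in common and each blocks its own demand.

By Lemma~\ref{lem:link}, such a set exists exactly when some path from $s$ to $t$ in $G$ is disjoint from some path from $p_0$ to $p_n$ in $G'$. A path of the latter kind is a selection of one vertex from each pair.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If there is no link, then (L2) and (L3) hold vacuously. So exactly one of the three cases applies.

In the first case, Lemma~\ref{lem:taut} shows that all facts of a minimal conflict are constrained. By (L1), their number is at most some $b$. As in the proof of Theorem~\ref{thm:alg}, if $k$ facts can be blocked together, then they can be blocked by at most $kb$ facts. This is a first-order condition.

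The second case follows from Theorem~\ref{thm:alg} and Propositions~\ref{prop:graphical} and~\ref{prop:paths}. The third follows from Lemma~\ref{lem:block} and Propositions~\ref{prop:L2}, \ref{prop:L3}, and~\ref{prop:L1}.

Conditions (L2) and (L3) can be checked directly. For (L1), the taut anchored $C$-walks are recognized by a finite automaton. After reading $R_j,A_j$, it stores $A_j$ and two sets of attributes. The first consists of the $E\le C$ that occur in some $R_i$ with $i\le j$ and $A_i,\dots,A_j\le E$. The second is defined in the same way with $i\le j-1$. The automaton rejects if $R_{j+1}$ has an attribute in the second set, and all its other states are accepting. Condition (L1) fails exactly when, for some $C$, a reachable cycle of accepting states reads a constrained relation. \qed

\subsection{Related Work}

Selecting vertices with one path in order to obstruct another is a standard technique for disjoint paths problems. The idea in Proposition~\ref{prop:L2}, that two parallel paths can prevent each other from leaving a gadget, comes from Bienstock's hardness proof for induced cycles through two given vertices \cite{Bie}. Theorems~\ref{thm:rs} and~\ref{thm:fhw} are used as black boxes.

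\section{Concluding Remarks}

We classified the complexity of ground queries under the exchange-repair semantics for all projection mappings with unary functional dependencies. In \cite{XR}, undirected and directed reachability both obstruct the reduction to consistent query answering, and for the same reason. For query answering itself, they behave differently. Mappings that merge nulls only along undirected edges, in the sense of (L1)--(L3), remain tractable, while every failure of these conditions leads to coNP-completeness.

Several questions remain open. We have not classified mappings with non-unary functional dependencies, or queries with existential quantifiers in general. Our hardness results use up to six facts, and the boundary for queries that consist of a single fact may be different. Finally, LAV tgds with several atoms in the head can record the parity of a path. An example is
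\[
R(x,y)\to\exists u\,\exists v\;T(x,u)\wedge T'(y,u)\wedge T'(x,v)\wedge T(y,v),
\]
with keys on the first columns of $T$ and $T'$. This suggests that a classification of all LAV mappings with unary keys will involve disjoint paths in group-labeled graphs \cite{Huy}.

\end{document}
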